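# A short proof of global convergence for a nonmonotone active-set interior-point trust-region method with bounded penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short, self-contained proof of the global convergence theorem of El-Sobky, Abo-Elnaga and Ashry for their nonmonotone trust-region algorithm. First, the algorithm is recalled with its rule for the averaging weights. Second, the theorem is derived from two elementary lemmas. As in the original proof, the penalty parameters and model Hessians are bounded. The other hypotheses are weakened to continuously differentiable data, objective values bounded below, and a condition on the damping factors that follows from the original assumption of interior trial points. No Lipschitz constant or analysis of active-set changes is needed. Finally, examples show that the conclusion can fail if the penalty parameter, the damping factors or the weights are unrestricted.

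**Keywords:** active set; penalty method; interior point; nonmonotone trust region; global convergence

**Mathematics Subject Classification:** 49M37, 65K05, 90C30

## 1. Introduction

The problem studied in this note is

$$
\begin{aligned}
\textit{minimize}\quad & f(x),\\
\textit{subject to}\quad & P_i(x)=0,\quad i\in\tilde E,\\
& P_i(x)\le 0,\quad i\in\tilde I,\\
& x\in\boldsymbol E=\{x:\hat u\le x\le \hat v\}.
\end{aligned}\tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $P:\mathbb R^n\to\mathbb R^m$, the sets $\tilde E,\tilde I$ partition $\{1,\dots,m\}$, and the bounds $\hat u<\hat v$ may have infinite entries.

The authors of [1] proposed the NTRAI algorithm for (1.1) with twice continuously differentiable data. It combines the active-set matrix of [2], a scaling of Coleman–Li type [3], and a penalty update based on [4]. Steps are tested against the weighted average introduced in [5] and brought to trust-region methods in [6]. The main theorem, [1, Theorem 3.1], asserts that

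$$
\liminf_{k\to\infty}\big[\|Y_k\nabla f_k\|+\|Y_k\nabla P_kZ_kP_k\|\big]=0,\tag{1.2}
$$

where $Y_k$ is the scaling matrix and $Z_k$ is the active-set matrix.

That theorem is proved under the hypothesis, introduced in [1, Section 3.4], that the penalty parameter is bounded. Its printed statement does not repeat this hypothesis. We keep it, because the statement is false without it (Example 4.1).

The proof in [1], the only one known to us, rests on nine lemmas, three of which are referred to other papers. It follows the changes of the active set to obtain a second-order bound on the model error, and from this a lower bound on the radius. Concise analyses of trust-region methods are given in [7, 8], but they concern monotone unconstrained methods with a Lipschitz gradient. They do not apply directly, since the assumptions of [1] bound neither $Y_k$ nor the second derivatives of $P$.

Our proof needs no quantitative bound on the model error. If (1.2) fails, the Cauchy decrease and the penalty test make the accepted radii summable. The iterates then stay in a bounded set, and continuity of the gradient shows that the last rejected step of a late iteration should have been accepted.

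The ingredients are known. The Cauchy estimate and the summability argument go back to Powell [9], and the treatment of the averages follows [5, 6]. Restarting each iteration above a fixed radius is a device used in [10]. The mean value theorem is applied to the last rejected step of a proximal gradient method in [11], and in [12] with averaged reference values. Our contribution is to combine these ideas so that the active set, the scaling and the penalty test need no lemmas of their own, and to show by examples which hypotheses cannot be removed.

Section 2 describes the algorithm and Section 3 proves the theorem. Section 4 gives the examples, and Section 5 concludes.

A subscript $k$ denotes evaluation at $x_k$. The columns of $\nabla P$ are the gradients of the $P_i$, and all norms are Euclidean.

## 2. The nonmonotone trust-region algorithm

We first recall the penalty function and its model, and then the iteration.

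### 2.1. The active-set penalty function and the scaled model

Let $Z(x)$ be diagonal, with $i$th entry $1$ if $i\in\tilde E$ or $P_i(x)\ge0$, and $0$ otherwise. The merit function is

$$
\phi(x;\rho)=f(x)+\frac\rho2\|Z(x)P(x)\|^2
=f(x)+\frac\rho2\sum_{i\in\tilde E}P_i(x)^2+\frac\rho2\sum_{i\in\tilde I}\max\{P_i(x),0\}^2 .
$$

The function $t\mapsto\max\{t,0\}^2$ is $C^1$. Hence $\phi(\cdot\,;\rho)$ is $C^1$ whenever $f$ and $P$ are, and $\nabla\phi=\nabla f+\rho\nabla PZP$.

Write $\nabla\phi_k=\nabla\phi(x_k;\rho_k)$. The diagonal matrices $Y_k$ and $\Psi_k$ have entries

$$
(y_k^{(j)},\psi_k^{(j)})=
\begin{cases}
\big(\sqrt{x_k^{(j)}-\hat u^{(j)}},\,1\big),&\text{if }\nabla\phi_k^{(j)}\ge0\text{ and }\hat u^{(j)}>-\infty,\\
\big(\sqrt{\hat v^{(j)}-x_k^{(j)}},\,-1\big),&\text{if }\nabla\phi_k^{(j)}<0\text{ and }\hat v^{(j)}<\infty,\\
(1,0),&\text{otherwise.}
\end{cases}\tag{2.1}
$$

Put

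$$
g_k=Y_k\nabla\phi_k,\qquad h_k=Y_k\nabla P_kZ_kP_k,\qquad\text{so that}\qquad Y_k\nabla f_k=g_k-\rho_kh_k.\tag{2.2}
$$

Let $H_k$ be $\nabla^2f_k$ or a symmetric approximation to it. The model Hessian and the reduction predicted for a scaled step $d$ are

$$
B_k=Y_k(H_k+\rho_k\nabla P_kZ_k\nabla P_k^T)Y_k+\operatorname{diag}(\nabla\phi_k)\Psi_k,
\qquad p_k(d)=-g_k^Td-\tfrac12d^TB_kd.
$$

### 2.2. The iteration

For a radius $\Delta$, the Cauchy step $d^{cp}$ maximizes $p_k$ among the nonnegative multiples of $-g_k$ of length at most $\Delta$. The trial step $d$ of [1] is a dogleg step. We use only its standard properties

$$
\|d\|\le\Delta,\qquad p_k(d)\ge\gamma\,p_k(d^{cp}),\qquad g_k^Td\le0,\tag{2.3}
$$

where $\gamma\in(0,1]$ is fixed. The *damping factor* of $d$ is the largest $\tau\in[0,1]$ for which the *trial point* $x_k+\tau Y_kd$ lies in $\boldsymbol E$. The last property in (2.3) matters only when $\tau<1$.

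The averaging weights follow the rule [1, Eq (1.2)]:

$$
\eta_0\in[0,1],\qquad \eta_1=\tfrac12\eta_0,\qquad \eta_k=\tfrac12(\eta_{k-1}+\eta_{k-2})\quad(k\ge2).\tag{2.4}
$$

Set $Q_0=1$ and $Q_{k+1}=\eta_kQ_k+1$. Since $Q_1\le 2$ and $\eta_k\le\frac34$ for $k\ge1$, we have $1\le Q_k\le4$.

Fix $0<\theta_1<\theta_2\le1$, $0<\alpha_1<1<\alpha_2$ and $0<\Delta_{\min}<\Delta_{\max}$. The method starts from $x_0\in int(\boldsymbol E)$, $\rho_0=1$, $C_0=\phi(x_0;\rho_0)$ and a radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

**Algorithm 2.1.** *Iteration $k$ of NTRAI.*

**Step 1.** Compute a trial step $d$ for the radius $\Delta$, and its damping factor $\tau$.

**Step 2.** Accept the step if

$$
p_k(\tau d)>0\qquad\text{and}\qquad r=\frac{C_k-\phi(x_k+\tau Y_kd;\rho_k)}{p_k(\tau d)}\ge\theta_1.\tag{2.5}
$$

Otherwise set $\Delta=\alpha_1\|d\|$ and return to Step 1.

**Step 3.** Denote the accepted values by $d_k,\tau_k,\Delta_k$. Put $Pred_k=p_k(\tau_kd_k)$ and $x_{k+1}=x_k+\tau_kY_kd_k$. The next iteration starts with radius $\max\{\Delta_{\min},\Delta_k\}$ if $r<\theta_2$, and with $\min\{\max\{\Delta_{\min},\alpha_2\Delta_k\},\Delta_{\max}\}$ otherwise.

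**Step 4.** Put $\rho_{k+1}=\rho_k$ if

$$
Pred_k\ge\|h_k\|\min\{\|h_k\|,\Delta_k\},\tag{2.6}
$$

and $\rho_{k+1}=2\rho_k$ otherwise.

**Step 5.** Put

$$
C_{k+1}=C_k-\frac{C_k-\phi(x_{k+1};\rho_{k+1})}{Q_{k+1}}.\tag{2.7}
$$

Since (1.2) concerns an infinite sequence of iterates, we omit the stopping tests and consider infinite runs.

## 3. Global convergence analysis

The proof of the theorem consists of Lemmas 3.1 and 3.2 and the argument in Section 3.5. Section 3.3 is a complement and is not used in it.

### 3.1. Assumptions

**[A1]** The functions $f$ and $P$ are continuously differentiable on $\mathbb R^n$.

**[A2]** The sequence $\{f_k\}$ is bounded below.

**[A3]** There is $b\ge1$ such that $\|B_k\|\le b$ for all $k$.

**[A4]** All damping factors are positive, and the accepted ones satisfy $\tau_k\ge\tau_{\min}>0$.

These follow from the hypotheses of [1]. There, problem (1.1) is posed with $C^2$ functions on $\mathbb R^n$, which gives A1. In [1, Section 3.1], the iterates and trial points are taken to lie in $int(\boldsymbol E)$ and in a convex set $\Omega$. The assumptions $As_1$–$As_3$ of that section require that $f$ and $P$ be $C^2$ on $\Omega$, that $f,\nabla f,\nabla^2f,P,\nabla P$ be bounded there, and that $\{B_k\}$ be bounded. This gives A2 and A3. Finally, a damping factor less than $1$ puts the trial point on the boundary of $\boldsymbol E$, so interior trial points give A4 with $\tau_{\min}=1$.

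### 3.2. A required lemma

The first lemma is the classical Cauchy estimate.

**Lemma 3.1.** *Assume A1 and A3, and let $\kappa=\gamma/(2b)$. If $d$ is a trial step for the radius $\Delta$ and $\tau\in[0,1]$, then*

$$
p_k(\tau d)\ge\tau^2\kappa\|g_k\|\min\{\|g_k\|,\Delta\}.
$$

*Proof.* By (2.3),

$$
p_k(\tau d)=\tau^2p_k(d)-\tau(1-\tau)g_k^Td\ge\tau^2\gamma\,p_k(d^{cp}).
$$

This suffices if $g_k=0$. Otherwise, compare $d^{cp}$ with the step of length $\ell=\min\{\|g_k\|,\Delta\}/b$ along $-g_k$. We get $p_k(d^{cp})\ge \ell\|g_k\|-\frac12b\ell^2\ge\frac12\ell\|g_k\|$. □

Under A4 we write $\kappa_1=\tau_{\min}^2\kappa$, so that $0<\kappa_1\le1$.

### 3.3. The case of unbounded $\rho_k$

In this case (1.2) can fail, but the following weaker statement holds.

**Proposition 3.1.** *Assume A1, A3 and A4. If $\rho_k\to\infty$ and $\{Y_k\nabla f_k\}$ is bounded, then $g_k\to0$ and $h_k\to0$ along the iterations at which $\rho_k$ is doubled.*

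*Proof.* At these iterations (2.6) fails, so Lemma 3.1 gives

$$
\kappa_1\|g_k\|\min\{\kappa_1\|g_k\|,\Delta_k\}\le Pred_k<\|h_k\|\min\{\|h_k\|,\Delta_k\}.
$$

Hence $\kappa_1\|g_k\|<\|h_k\|$, and (2.2) yields $(\rho_k-1/\kappa_1)\|h_k\|\le\|Y_k\nabla f_k\|$. Both limits follow. □

### 3.4. The case of bounded $\rho_k$

If $\{\rho_k\}$ is bounded, it is doubled only finitely often. Thus there is $\bar k$ such that $\rho_k=\bar\rho$ and (2.6) holds for all $k\ge\bar k$. Write $\phi=\phi(\cdot\,;\bar\rho)$.

**Lemma 3.2.** *Assume A1 and A2, and let $\{\rho_k\}$ be bounded. Then $\phi(x_k)\le C_k$ for $k>\bar k$, and $\sum_kPred_k<\infty$.*

*Proof.* For $k\ge\bar k$, (2.5) gives $C_k-\phi(x_{k+1})\ge\theta_1Pred_k>0$. By (2.7),

$$
f_{k+1}\le\phi(x_{k+1})\le C_{k+1}\le C_k-\theta_1\,Pred_k/Q_{k+1}.\tag{3.1}
$$

Now sum over $k$, using A2 and $Q_{k+1}\le4$. □

### 3.5. The global convergence theorem

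**Theorem 3.1.** *Consider an infinite run of Algorithm 2.1, with the weights (2.4), that satisfies A1–A4 and has $\{\rho_k\}$ bounded. Then*

$$
\liminf_{k\to\infty}\big[\|Y_k\nabla f_k\|+\|Y_k\nabla P_kZ_kP_k\|\big]=0.
$$

*In particular, this holds under the hypotheses of [1, Sections 3.1 and 3.4].*

*Proof.* Suppose not. By (2.2) there is $\varepsilon>0$ such that $\max\{\|g_k\|,\|h_k\|\}\ge\varepsilon$ for all large $k$. Below, $k$ is always large.

*First, the radii are summable.* Apply Lemma 3.1 if $\|g_k\|\ge\varepsilon$, and (2.6) if $\|h_k\|\ge\varepsilon$. In both cases $Pred_k\ge c\min\{\varepsilon,\Delta_k\}$, where $c=\kappa_1\varepsilon$. Lemma 3.2 therefore gives $\sum_k\Delta_k<\infty$. In particular $\Delta_k\to0$, and

$$
c\Delta_k\le Pred_k\le\|g_k\|\Delta_k+\tfrac12b\Delta_k^2
$$

shows that $\|g_k\|\ge c/2$.

*Second, the iterates are bounded.* By (2.1) there is a constant $M$ with $\|Y_k\|\le M(1+\|x_k\|)$. Hence

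$$
1+\|x_{k+1}\|\le(1+\|x_k\|)(1+M\Delta_k).
$$

The product $\prod_k(1+M\Delta_k)$ converges, so $\{x_k\}$ and $\{Y_k\}$ are bounded.

*Third, a rejected step passes the acceptance test.* Iteration $k$ starts with a radius at least $\Delta_{\min}>\Delta_k$, so it rejects some step. Let $\hat d_k$ be the last rejected step and $\hat\tau_k>0$ its damping factor. Then $\|\hat d_k\|=\Delta_k/\alpha_1$, so $\hat d_k$ was computed for a radius at least $\Delta_k$. Lemma 3.1 with $\tau=1$ gives

$$
p_k(\hat d_k)\ge\tfrac12\kappa c\,\Delta_k.\tag{3.2}
$$

The displacement $\hat\tau_kY_k\hat d_k$ has length $O(\hat\tau_k\Delta_k)$, and $\nabla\phi$ is uniformly continuous on bounded sets. By the mean value theorem and A3, each of the three numbers

$$
\frac{\phi(x_k)-\phi(x_k+\hat\tau_kY_k\hat d_k)}{\hat\tau_k},\qquad
\frac{p_k(\hat\tau_k\hat d_k)}{\hat\tau_k},\qquad
p_k(\hat d_k)
$$

equals $-g_k^T\hat d_k+o(\Delta_k)$. By (3.2), they are positive and the quotient of the first two tends to $1$. Since $C_k\ge\phi(x_k)$ and $\theta_1<1$, the step $\hat d_k$ satisfies (2.5). This contradicts its rejection. □

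**Remark 3.1.** The rule (2.4) may be replaced by arbitrary weights $\eta_k\in[0,1]$ if, in addition, $\{Y_k\}$ is bounded and $\nabla\phi$ is uniformly continuous on a convex set containing the iterates and trial points. Both conditions hold when the iterates are bounded.

Indeed, $Q_{k+1}\le k+2$, so (3.1) gives $\sum_kPred_k/(k+2)<\infty$. The first part of the proof then yields a subsequence on which $\Delta_k\to0$ and $\|g_k\|\ge c/2$. The added conditions replace the second part, and the third part applies along the subsequence.

## 4. Counterexamples

Each example below satisfies $As_1$–$As_3$ of [1] and violates (1.2). The first has an unbounded penalty parameter, the second violates A4, and the third does not use the rule (2.4).

Throughout, $\theta_1=\frac14$, $\theta_2=\frac34$, $\alpha_1=\frac12$, $\alpha_2=2$, $\Delta_{\min}=4$, $\Delta_{\max}=8$, and the first radius is $4$. We use two features of the dogleg method. It returns the Cauchy step if that step has length $\Delta$. It returns the Newton step if $B_k$ is positive definite and that step lies in the trust region.

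In Examples 4.1 and 4.3 we take $n=2$, one equality constraint and no bounds, so $Y_k=I$, $\Psi_k=0$ and $\tau=1$. The data depend only on the first coordinate $t$, and we suppress the second. The run starts at $t_0=0$.

### 4.1. The penalty parameter

**Example 4.1.** Let $\delta=1/27$ and

$$
f=\delta t-t^2/4,\qquad P=\sqrt{1+t^2}.
$$

Use the exact Hessian of $f$ and $\eta_0=0$, so that $C_k=\phi(t_k;\rho_k)$. Then $h_k=t_k$ and $B_k=-\frac12+\rho_kt_k^2/(1+t_k^2)$. For $\rho\ge1$, the function $\phi(\cdot\,;\rho)$ is a strictly convex quadratic with $\phi'(t;\rho)=\delta+(\rho-\frac12)t$. Hence

$$
|t|\le\frac{|\phi'(t;\rho)|+\delta}{\rho-1/2}\le\frac{2(|\phi'(t;\rho)|+\delta)}{\rho}.\tag{4.1}
$$

We show by induction that $t_k$ and the starting radius are dyadic rationals, that $|g_k|\le8\delta$, and that $|g_k|\le\delta$ if $\rho_k=1$. This is true for $k=0$.

Assume it for $k$. By (4.1), $\rho_k|t_k|\le\frac23$, so $\rho_kt_k^2\le\frac49$ and $-\frac12\le B_k<0$. Also $g_k\ne0$, because $\delta$ is not dyadic. Every trial step is therefore $-\Delta\operatorname{sign}g_k$, and each rejection halves $\Delta$. Since $r\to1$ as $\Delta\to0$, some step is accepted. The point $t_{k+1}$ and the next radius are dyadic.

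The accepted step lowers the quadratic, so $g^+=\phi'(t_{k+1};\rho_k)$ satisfies $|g^+|<|g_k|$. If $\rho_{k+1}=\rho_k$, then $g_{k+1}=g^+$ and the claim persists.

If $\rho_k$ is doubled, then $|g_k|\Delta_k\le Pred_k<|t_k|\Delta_k$. For $\rho_k\ge2$, (4.1) gives $|g_k|<\frac23(|g_k|+\delta)$, that is, $|g_k|<2\delta$. For $\rho_k=1$ the same bound holds by the induction hypothesis. Using (4.1) once more,

$$
|g_{k+1}|=|g^++\rho_kt_{k+1}|\le3|g^+|+2\delta\le8\delta .
$$

This completes the induction.

The run is thus infinite, $\{B_k\}$ is bounded, and all trial points lie in $\Omega=[-9,9]$. Nevertheless,

$$
|f'(t_k)|+|h_k|=|\delta-t_k/2|+|t_k|\ge\delta\qquad\text{for all }k.
$$

By Theorem 3.1, $\rho_k\to\infty$. The problem can be made feasible without affecting the run by changing $P$ on $|t|>10$.

### 4.2. The damping factors

The next example is an instance of the classical zigzagging phenomenon [13].

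**Example 4.2.** Let $e=(1,1,1)^T$ and $f(x)=-e^Tx$. Take the inequality constraint $P\equiv-1\le0$ and the bounds $x^{(1)},x^{(2)}\ge0$. Then $Y_k=I$, $\Psi_k=0$, $h_k=0$ and $\rho_k=1$.

Put $w_k=(-2,1,2)^T$ for even $k$ and $w_k=(1,-2,2)^T$ for odd $k$, and choose

$$
B_k=H_k=I-\tfrac19w_kw_k^T+ee^T.
$$

Since $\|w_k\|=3$ and $e^Tw_k=1$, this matrix is positive definite and $B_kw_k=e$. The trial step is thus the Newton step $w_k$. For a damping factor $\tau>0$, the actual reduction is $\tau$ and the predicted reduction is $\tau-\tau^2/2$. Inductively $C_k\ge f_k$, and the step is accepted.

Starting from $x_0=(1,\frac12,0)$, the iterates are

$$
(0,1,1),\quad(\tfrac12,0,2),\quad(0,\tfrac14,\tfrac52),\quad\dots,
$$

with $\tau_k=2^{-k}$ for $k\ge1$. They are bounded, and $\|Y_k\nabla f_k\|=\sqrt3$ for all $k$.

### 4.3. The weights

**Example 4.3.** Let $\eta_k\equiv1$, $f\equiv0$ and $H_k=-\nabla P_k\nabla P_k^T$. Suppose for the moment that $(P,P')=(2,-\frac12)$ at $0$ and $(P,P')=(1,-1)$ at every trial point. By induction,

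$$
\rho_k=1,\qquad B_k=0,\qquad g_k=h_k=-1,\qquad Pred_k=\Delta_k,\qquad C_k=\frac12+\frac3{2(k+1)}.
$$

The trial point for the radius $\Delta$ is $t_k+\Delta$, with ratio $r=3/(2(k+1)\Delta)$. It is accepted exactly when $\Delta\le6/(k+1)$.

These rules determine all trial points without reference to $P$. They give $\Delta_k\ge3/(k+1)$, so $t_k\to\infty$ and each bounded interval contains finitely many trial points. We can therefore realize the prescribed values by adding smooth bumps with disjoint supports to the constant $1$.

Use one bump near $0$. Near each trial point $s$, use $-a_s\beta((t-s)/a_s)$ with $a_s\in(0,1]$ small, where $\beta$ is a fixed smooth function of compact support with $\beta(0)=0$ and $\beta'(0)=1$. Then $P$ and $P'$ are bounded, while $|h_k|=1$ for all $k$.

## 5. Conclusions

For a bounded penalty parameter and under A1–A4, the convergence theorem for NTRAI follows from the Cauchy estimate, one telescoping sum and the mean value theorem. The active set enters only through the continuous differentiability of the penalty function. The examples show that the conditions on the penalty parameter, the damping and the weights cannot simply be deleted.

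Two questions are not addressed here:

- Does (1.2) hold without A4 when $\{\rho_k\}$ is bounded and $H_k$ is the exact Hessian of $f$?
- Can the bound on $\{Y_k\nabla f_k\}$ be removed from Proposition 3.1?
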